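# Sharp Convergence Thresholds for the Generalized SQP-Method with Parareal Solvers

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Let $Y,U,Z$ be Banach spaces. The subject of this paper is the problem

$$\min_{y\in Y,\,u\in U}\ J(y,u)\quad\text{subject to}\quad C(y,u)=0, \tag{1}$$

where the state equation, given by $C:Y\times U\to Z$, determines a state $y(u)$ for each control $u$. We write $x=(y,u)$ and denote the reduced cost functional by $\hat J(u)=J(y(u),u)$.

The generalized SQP-method of S. Ulbrich [15] solves (1) with iterative state and adjoint solvers supplied by the user, for instance the parareal scheme [10]. Like its predecessor [14], it has neither a merit function nor a filter. Instead, a tolerance sequence $a_j\searrow0$ limits the infeasibility. A step is accepted without a decrease test whenever its predicted decrease is below $(\nu\|C(x_k)\|^2)^\mu$, where $\mu\in(2/3,1)$.

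The main theorem of [15] states that the constraint residual tends to zero and that the gradient of the Lagrangian tends to zero *along a subsequence*. It gives no rate. We determine how far this theorem can be improved. We work under the hypotheses of [15] and assume in addition that control steps are bounded by a multiple of the computed gradient. This is automatic for uniformly positive definite Hessian approximations.

- **Tolerances.** The subsequence can be replaced by the sequence of all successful iterations, for all problems and runs, *if and only if* $\sum_j a_j^{2\mu}<\infty$. For every other tolerance sequence we construct a control problem for the heat equation, with a nonconvex control cost, and a starting point for which the method has a nonstationary accumulation point. The run uses exact gradients, the identity as Hessian approximation and one parareal iteration per step.
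- **Rate.** For fixed problem constants, the smallest squared KKT-residual among the first $K$ successful iterations is $O(K^{-1}\sum_{j<K}a_j^{2\mu})$. For every tolerance sequence this order is attained by parareal runs. For $a_j=a_0/\sqrt{j+1}$, accuracy $\varepsilon$ therefore requires in the worst case $\Theta(\varepsilon^{-2/\mu})$ successful iterations.
- **Smoothness.** Suppose that the series diverges and that the controls stay bounded in $\mathbb R^m$. Then $\hat J\in C^{m-1,1}$ guarantees that all accumulation points are stationary. For $m\ge3$ no class $C^{m-1,\vartheta}$ with $\vartheta<1$ does, if the solvers may make the errors permitted in [15].
- **Solver accuracy.** All accumulation points are also stationary if the state solver contracts the old residual up to a term of order $q>1/\mu$ in the control step. For a divergent series, $q=1/\mu$ does not suffice.

To our knowledge, neither a rate nor a full-sequence result has been published for this method. Subsequential stationarity is also the conclusion for the filter method in [7]. Stationarity of all accumulation points is known for a different filter method [8], and complexity bounds are known for a trust funnel method [6]. Yuan [17] gave an example of nonconvergence for unconstrained trust-region methods that accept any decrease.

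The use of Sard's theorem for perturbed descent methods is well established, see Benaïm [3] and Bolte, Pauwels, and Ríos-Zertuche [4]. The closest earlier example is due to Ríos-Zertuche [12]. In it a subgradient sequence for a nonsmooth function repeatedly climbs a critical arc of Whitney's type [16] and returns through noncritical points. Our examples share this pattern of slow ascent and fast descent. Here, however, the gradient is Lipschitz, the tolerances are prescribed, and each step must pass the acceptance rule of the method. The lower bound on the rate uses the interpolation technique of Cartis, Gould, and Toint [5].

Section 2 describes the method and the assumptions. Section 3 proves the upper bounds. The examples with parareal solvers are constructed in section 4, and the finite-dimensional example in section 5.

## 2 The generalized SQP-method

### 2.1 Description of the method

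Let $L(x,\lambda)=J(x)+\langle\lambda,C(x)\rangle$ and $\|x\|=\|y\|+\|u\|$. The *parameters* of the method are

$$\eta_1,\kappa_c\in(0,1),\quad 0<\gamma_1<1<\gamma_2,\quad \nu,\kappa_\lambda,\delta_{min}>0,\quad \alpha,\beta\in(0,\tfrac12),\quad \mu\in(\tfrac23,1),$$

and a nonincreasing sequence $a_j\to0$ with $a_{j+1}\ge\alpha_0a_j>0$. They are arbitrary but fixed throughout. With the trust-region radius $\delta_k$ we set

$$c_k=\|C(x_k)\|,\qquad g_k=\|L_u(x_k,\lambda_k)\|,\qquad d_k=\min\{g_k,\delta_k\},\qquad A_K=\sum_{j=0}^{K-1}a_j^{2\mu}.$$

The following statement combines Algorithms 4.1 and 4.2 of [15]. The positive constants $\kappa_q,\kappa_t,\kappa_n,\delta_c$ describe the solvers and may depend on the problem.

**Algorithm 2.1.** Choose $x_0$ and $\delta_0\ge\delta_{min}$, and set $j_0=0$. For $k=0,1,\dots$:

1. Compute $\lambda_k$ with
$$\|L_y(x_k,\lambda_k)\|\le\kappa_\lambda d_k. \tag{2}$$
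Stop if $c_k+\|L_x(x_k,\lambda_k)\|=0$.

2. Given a Hessian approximation $\hat B_k$, compute $s_k^t=(s_{k,y}^t,s_{k,u})$ with $\|s_{k,u}\|\le\delta_k$, $\|s_{k,y}^t\|\le\kappa_t\|s_{k,u}\|$ and
$$\Delta q_k:=-\langle L_u(x_k,\lambda_k),s_{k,u}\rangle-\tfrac12\langle \hat B_ks_{k,u},s_{k,u}\rangle\ge\kappa_qg_kd_k. \tag{3}$$

3. If $c_k<\min\{\alpha a_{j_k},\beta g_k\}$, call the iteration *relaxed* and set $R_k=\min\{a_{j_k}^2,g_k^2\}$. Otherwise set $R_k=c_k^2$.

4. Use the state solver to compute $s_k^n=(s_{k,y}^n,0)$ such that $s_k=s_k^t+s_k^n$ satisfies
$$\|C(x_k+s_k)\|^2\le R_k-\kappa_cc_k^2, \tag{4}$$
$$\|s_k^n\|\le\kappa_n(c_k+\delta_k)\quad\text{if } c_k+\delta_k\le\delta_c. \tag{5}$$

5. Let $\Delta L_k=L(x_k,\lambda_k)-L(x_k+s_k,\lambda_k)$. If
$$\Delta q_k\ge(\nu c_k^2)^\mu \tag{6}$$
and $\Delta L_k<\eta_1\Delta q_k$, reject the step and set $x_{k+1}=x_k$, $j_{k+1}=j_k$, $\delta_{k+1}=\gamma_1\delta_k$.

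6. Otherwise the iteration is *successful*. Set $x_{k+1}=x_k+s_k$ and choose $\delta_{k+1}\in[\max\{\delta_{min},\delta_k\},\max\{\delta_{min},\gamma_2\delta_k\}]$. Set $j_{k+1}=j_k+1$ if the iteration is relaxed, and $j_{k+1}=j_k$ if not.

### 2.2 Basic assumptions

Our first assumption collects the hypotheses of [15, Theorem 8].

**Assumption 1.** *There is an open convex set $X_0=Y_0\times U_0$ that contains balls of a fixed radius around all points $x_k$, $x_k+s_k^t$, $x_k+s_k$, and the following holds.*

- *$J$ and $C$ have bounded and Lipschitz continuous derivatives on $X_0$.*
- *For $u\in U_0$ the state equation has exactly one solution $y(u)\in Y_0$, and $C_y^{-1}$ exists and is uniformly bounded on $X_0$.*
- *The sequences $\hat B_k$ and $\lambda_k$ are bounded, and $\inf_kJ(x_k)>-\infty$.*

By the implicit function theorem, $y(\cdot)$, $\hat J$ and $\hat J'$ are then Lipschitz on $U_0$.

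**Assumption 2.** *There is $\kappa_s>0$ with $\|s_{k,u}\|\le\kappa_sg_k$ for all $k$.*

If $\langle\hat B_ks,s\rangle\ge b\|s\|^2$ with a fixed $b>0$, then $\Delta q_k\ge0$ gives Assumption 2 with $\kappa_s=2/b$.

**Remark 1.** Assumption 2 removes a trivial obstruction. Take $J=u^2/2$ and $C=y-u$ on $\mathbb R^2$, with $\lambda_k=0$, $\delta_k=\delta_{min}$ and $c_{k+1}^2=(1-\kappa_c)c_k^2>0$. At $u_k=0$ the choice $\hat B_k=0$ permits a step to $\delta_{min}$, which is accepted because (6) fails. With $\hat B_{k+1}=1$ the next step returns to $0$. This cycle is possible for every tolerance sequence.

A run with finitely many successful iterations ends at a KKT-point, see Remark 2. We therefore consider runs with infinitely many successful iterations $k_0<k_1<\dots$. Note that $x_{k_0}=x_0$ and $x_{k_i+1}=x_{k_{i+1}}$. We measure criticality by

$$\chi_k=c_k+\|L_x(x_k,\lambda_k)\|+\|\hat J'(u_k)\|,$$

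and we call a run *fully stationary* if $\chi_{k_i}\to0$. In that case $c_k+\|\hat J'(u_k)\|\to0$ along all $k$, and every accumulation point of $(x_k)$ is a KKT-point.

## 3 Upper bounds

Assumptions 1 and 2 hold throughout this section.

### 3.1 Estimates for the constraint violation

**Lemma 1.** *We have $c_k\le\max\{c_0,a_0\}$, $c_k\to0$, and*

$$\sum_{i=0}^Kc_{k_i}^{2\mu}\le\frac{c_0^{2\mu}+A_K}{1-(1-\kappa_c)^\mu}\qquad\forall\,K\ge1.$$

*Proof.* Let $k$ be successful. By (4), $c_{k+1}\le a_{j_k}$ if $k$ is relaxed, and $c_{k+1}^2\le(1-\kappa_c)c_k^2$ if not. This gives the first bound. It also shows that all residuals after a relaxed successful iteration $k$ are at most $a_{j_k}$. If there are infinitely many such iterations, then $j_k\to\infty$ and $c_k\to0$. Otherwise $c_{k_i}$ eventually decays geometrically.

The relaxed iterations among $k_0,\dots,k_{K-1}$ use distinct indices $j<K$. Hence

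$$\sum_{i=1}^Kc_{k_i}^{2\mu}\le(1-\kappa_c)^\mu\sum_{i=0}^{K-1}c_{k_i}^{2\mu}+A_K,$$

which gives the last assertion. □

**Lemma 2.** *There is $M_e<\infty$ with $\|y_k-y(u_k)\|\le M_ec_k$ for all $k$. For affine $C$ one can take $M_e=\|C_y^{-1}\|$.*

*Proof.* Let $M_0$ bound $\|C_y^{-1}\|$ on $X_0$. If $c_k$ is small, the closed ball of radius $2M_0c_k$ around $y_k$ lies in $Y_0$, and $y\mapsto y-C_y(x_k)^{-1}C(y,u_k)$ maps it into itself with Lipschitz constant $1/2$. The fixed point is $y(u_k)$ by uniqueness. By Lemma 1 only finitely many indices remain, and each has $c_k>0$. The affine case is clear. □

From now on $M$ denotes a generic constant. It depends only on the parameters, the solver constants, the constants in Assumptions 1 and 2, $c_0$ and $M_e$.

### 3.2 Decrease of the reduced cost functional

**Lemma 3.** *Every successful iteration satisfies $\chi_k\le M(d_k+c_k)$.*

*Proof.* For every $\lambda$ we have $\hat J(u)=L(y(u),u,\lambda)$, and hence $\hat J'(u)=L_u+y'(u)^*L_y$ at $(y(u),u,\lambda)$. Lemma 2 and (2) give

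$$\|\hat J'(u_k)-L_u(x_k,\lambda_k)\|\le M(c_k+d_k)\qquad\forall\,k. \tag{7}$$

Consider a rejected iteration $l$ with $c_l\le\delta_l\le\delta_c/2$. Then $\|s_l\|\le M\delta_l$ by (5). Taylor expansion and (2) give $|\Delta L_l-\Delta q_l|\le M\delta_l^2$. Since the step is rejected,

$$(1-\eta_1)\kappa_qg_ld_l\le(1-\eta_1)\Delta q_l\le M\delta_l^2.$$

Thus $g_l\le M\delta_l$, and (7) yields

$$\|\hat J'(u_l)\|\le M\delta_l. \tag{8}$$

Now let $k$ be successful and put $t=\delta_k+c_k$. We claim that $\|\hat J'(u_k)\|\le Mt$. If $t\ge\gamma_1\min\{\delta_{min},\delta_c/2\}$, this holds because $\hat J'$ is bounded. Otherwise the first radius tried at $x_k$ was at least $\delta_{min}>t$, whereas $\delta_k\le t$. So there is a rejected iteration $l<k$ with $x_l=x_k$ and $t<\delta_l\le t/\gamma_1$. Estimate (8) applies to $l$ and proves the claim.

The claim and (7) give $g_k\le M(\delta_k+c_k)$, and therefore $g_k\le M(d_k+c_k)$. The lemma follows from (2) and (7). □

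**Remark 2.** If all steps from some index on are rejected, then $\delta_k\to0$ and $\Delta q_k\to0$. By (6) the last iterate is feasible, and by the proof of (8) it is stationary.

**Lemma 4.** *There is $\sigma>0$, depending on the same quantities as $M$, such that every successful iteration satisfies*

$$\hat J(u_{k+1})\le\hat J(u_k)-\sigma\chi_k^2+M(c_k^{2\mu}+c_{k+1}^{2\mu}). \tag{9}$$

*Proof.* We have $\|s_{k,u}\|\le Md_k$ by Assumption 2, and $c_l^2\le Mc_l^{2\mu}$ for all $l$ by Lemma 1.

If (6) fails, then $\kappa_qd_k^2\le\Delta q_k<(\nu c_k^2)^\mu$. Lemma 3 gives $\chi_k^2\le Mc_k^{2\mu}$ and

$$\hat J(u_{k+1})-\hat J(u_k)\le\chi_k\|s_{k,u}\|+M\|s_{k,u}\|^2\le Mc_k^{2\mu}.$$

These two bounds imply (9).

If (6) holds, then $\Delta L_k\ge\eta_1\kappa_qd_k^2$. Let $\bar c=c_k+c_{k+1}$. By Lemma 2 the four points $x_k$, $x_{k+1}$, $(y(u_k),u_k)$, $(y(u_{k+1}),u_{k+1})$ lie within distance $M(d_k+\bar c)$ of $x_k$. On their convex hull, (2) gives $\|L_y(\cdot,\lambda_k)\|\le M(d_k+\bar c)$. Replacing $y_k,y_{k+1}$ in $\Delta L_k$ by $y(u_k),y(u_{k+1})$, we obtain

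$$\hat J(u_k)-\hat J(u_{k+1})\ge\Delta L_k-M(d_k+\bar c)\bar c\ge\tfrac12\eta_1\kappa_qd_k^2-M\bar c^2.$$

Lemma 3 now gives (9). □

### 3.3 Convergence results

**Theorem 5.** *Let Assumptions 1 and 2 hold. Then*

$$\min_{0\le i<K}\chi_{k_i}^2\le\frac1K\sum_{i=0}^{K-1}\chi_{k_i}^2\le\kappa\,\frac{A_K}{K}\qquad\forall\,K\ge1,$$

*where $\kappa$ depends only on the same quantities as $M$ and on $J(x_0)-\inf_kJ(x_k)$.*

*Proof.* Sum (9) over $k_0,\dots,k_{K-1}$. Then use Lemma 1, the bound $|\hat J(u_k)-J(x_k)|\le Mc_k$, and $A_K\ge a_0^{2\mu}$. □

Let $V$ be the set of all $t\in\mathbb R$ such that $\hat J(u_k)\to t$ and $\hat J'(u_k)\to0$ along some subsequence.

**Theorem 6.** *Let Assumptions 1 and 2 hold. Each of the following conditions implies that the run is fully stationary.*

*(i) $\sum_ja_j^{2\mu}<\infty$.*

*(ii) The sequence $(u_k)$ is bounded and $V$ has empty interior.*

*(iii) There are $\rho\in[0,1)$, $\kappa_r>0$ and $q>1/\mu$ such that, for all large successful $k$,*

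$$c_{k+1}\le\rho c_k+\kappa_r\|s_{k,u}\|^q. \tag{10}$$

*Proof.* (i) Theorem 5 gives $\sum_i\chi_{k_i}^2<\infty$.

(ii) The numbers $t_i=\hat J(u_{k_i})$ are bounded. By (9), $t_{i+1}\le t_i-\sigma\chi_{k_i}^2+\varepsilon_i$ with $\varepsilon_i\to0$. Suppose that $\liminf t_i<t<\limsup t_i$. Then $t_i\le t<t_{i+1}$ for infinitely many $i$. For these $i$ we have $\sigma\chi_{k_i}^2\le\varepsilon_i$ and $|t_i-t|\le\varepsilon_i$, so $t\in V$. As $V$ has empty interior, $(t_i)$ converges. Hence $\sigma\chi_{k_i}^2\le t_i-t_{i+1}+\varepsilon_i\to0$.

(iii) By convexity, (10) gives $c_{k+1}^{2\mu}\le\rho c_k^{2\mu}+M'\|s_{k,u}\|^{2\mu q}$ with a constant $M'$, where $2\mu q>2$. Fix $\varepsilon>0$. For all large successful $k$ it follows that

$$c_{k+1}^{2\mu}\le\rho c_k^{2\mu}+\varepsilon\|s_{k,u}\|^2\le\rho c_k^{2\mu}+\varepsilon\kappa_s^2\chi_k^2.$$

Indeed, this is immediate for steps below a fixed length, and for the other steps it holds because $c_{k+1}\to0$. Summing from a large index $i_0$ gives

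$$(1-\rho)\sum_{i=i_0}^{K}c_{k_i}^{2\mu}\le c_{k_{i_0}}^{2\mu}+\varepsilon\kappa_s^2\sum_{i=i_0}^{K-1}\chi_{k_i}^2.$$

Insert this into the sum of (9) over $i_0\le i<K$. For small $\varepsilon$ the last term is absorbed. Since $\hat J(u_k)$ is bounded below, we obtain $\sum_i\chi_{k_i}^2<\infty$. □

A full Newton step for the state equation satisfies (10) with $q=2$ once $c_k$ is small. So the failure exhibited below can only occur because the method also admits less accurate solvers.

**Corollary 7.** *Let Assumptions 1 and 2 hold and let $(u_k)$ be bounded. For every tolerance sequence, the run is fully stationary in each of the following cases.*

*(a) $\hat J$ is convex.*

*(b) $U=\mathbb R^m$ and $\hat J$ is locally of class $C^{m-1,1}$. This is automatic for $m\le2$.*

*(c) $U$ is a Hilbert space, $\hat J\in C^\infty(U_0)$, and for some $\varrho>0$ the map $u\mapsto\nabla\hat J(u)-\varrho u$ takes bounded sets to relatively compact sets.*

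*Proof.* We verify condition (ii). In case (a) the gradient inequality gives $V\subset\{\inf_{U_0}\hat J\}$.

In cases (b) and (c), any subsequence with $\hat J'(u_k)\to0$ has an accumulation point in $U_0$. Thus $V$ consists of critical values of $\hat J$. By Bates' theorem [2], the critical values of a real $C^{m-1,1}$-function of $m$ variables form a null set. This settles (b).

In case (c) the Hessian at a critical point is $\varrho\,\mathrm{Id}$ plus a compact selfadjoint operator. Eliminate the component orthogonal to its kernel by the implicit function theorem. The values of $\hat J$ at nearby critical points are then critical values of a $C^\infty$-function of finitely many variables, so they form a null set. Countably many such neighborhoods cover the critical points in the closure of $\{u_k\}$. □

## 4 Lower bounds for the method with parareal solvers

### 4.1 Runs with prescribed iterates

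All examples are verified by the following criterion.

**Lemma 8.** *Let $U$ be a Hilbert space. Suppose that sequences $x_k,\lambda_k$ satisfy, for all $k$,*

$$u_{k+1}=u_k-\nabla_uL(x_k,\lambda_k),\qquad g_k\le\delta_{min},\qquad\|L_y(x_k,\lambda_k)\|\le\kappa_\lambda g_k,$$

$$c_{k+1}\le c_k<\min\{\alpha a_k,\beta g_k\},\qquad\|y_{k+1}-y_k\|\le\kappa_n(c_k+g_k),$$

*and at least one of the inequalities*

$$\tfrac12g_k^2<(\nu c_k^2)^\mu,\qquad \Delta L_k\ge\tfrac12g_k^2-(1-\eta_1)(\nu c_k^2)^\mu, \tag{11}$$

*where $s_k=x_{k+1}-x_k$. Then they form a run of Algorithm 2.1 with $\hat B_k=\mathrm{Id}$ and $s_{k,y}^t=0$. All its iterations are successful, and Assumption 2 holds.*

*Proof.* By induction, $\delta_k\ge\delta_{min}$ and $j_k=k$. Hence $d_k=g_k>0$ and (2) holds. The control step minimizes the quadratic model, and $\Delta q_k=g_k^2/2$. This is (3) with $\kappa_q=1/2$.

The iteration is relaxed, and $R_k>4c_k^2\ge c_{k+1}^2+\kappa_cc_k^2$ gives (4). Condition (5) is clear. By (11), either (6) fails or $\Delta L_k\ge\eta_1\Delta q_k$, so the step is accepted. □

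### 4.2 An optimal control problem for the heat equation

Let $\Omega$ be a bounded domain, $Q=(0,T)\times\Omega$ and $U=L^2(Q)$. We consider

$$\min\int_Q\varphi(u)\quad\text{subject to}\quad y_t-\Delta y=u\ \text{ in }Q,\qquad y|_{(0,T)\times\partial\Omega}=0,\qquad y(0)=0. \tag{12}$$

The state equation is the linear case of the test equation in [15]. The cost does not depend on the state. Hence $\lambda_k=0$ is the exact adjoint state, and $\nabla_uL(x_k,0)=\varphi'(u_k)$ is the exact reduced gradient even at infeasible points.

Fix any $N\ge2$, and let $h=T/N$ and $T_n=nh$. After time-domain decomposition the state is $y=(y^0,\dots,y^N)$ in the Hilbert space $Y=Z=L^2(\Omega)^{N+1}$. The constraint has the components

$$C^0=y^0,\qquad C^{n+1}=y^{n+1}-Gy^n-F_nu,\qquad G=e^{h\Delta},\qquad F_nu=\int_{T_n}^{T_{n+1}}e^{(T_{n+1}-t)\Delta}u(t)\,dt.$$

The coarse propagator is a backward Euler step, with linear part $G_\Delta=(\mathrm{Id}-h\Delta)^{-1}$. One parareal iteration maps $y$ to $y_+$, where

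$$y_+^0=0,\qquad y_+^{n+1}=G_\Delta(y_+^n-y^n)+Gy^n+F_nu.$$

Suppose that $r=C(y,u)$ vanishes in the components $0,\dots,N-2$. Then direct substitution gives

$$y_+-y=(0,\dots,0,\,-r^{N-1},\,-G_\Delta r^{N-1}-r^N),\qquad C(y_+,u)=(0,\dots,0,\,(G-G_\Delta)r^{N-1}). \tag{13}$$

By a *parareal run* we mean a run of Algorithm 2.1 for this problem with $\lambda_k=0$, $\hat B_k=\mathrm{Id}$ and $s_k^t=(0,-\varphi'(u_k))$, in which $s_k^n$ is one parareal iteration and all iterations are successful.

### 4.3 Keeping the residual at the tolerance

We first construct a small oscillation of the control that keeps $c_k$ comparable to $a_k$.

Choose intervals $I_1\subset(T_{N-2},T_{N-1})$ and $I_2\subset(T_{N-1},T_N)$, and put $Q_i=I_i\times\Omega$. We take them so short that

$$4|I_1|^{1/2}<\alpha_0\beta,\qquad 3|Q_1\cup Q_2|^{1/2}\le\delta_{min}.$$

Let $\omega=\|(G-G_\Delta)F_{N-2}1_{Q_1}\|$. In the Dirichlet eigenbasis, $G-G_\Delta$ has eigenvalues $e^{-z}-(1+z)^{-1}\in(-1,0)$ with $z>0$. Moreover $F_{N-2}1_{Q_1}\ne0$, since its integral over $\Omega$ is positive. Therefore

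$$0<\omega\le|I_1|^{1/2}|Q_1|^{1/2}.$$

For $\theta>0$ put $\varepsilon_0=\frac18(1-\eta_1)(\nu\omega^2\theta^2/4)^\mu$. Since $\mu<1$, we can fix $\theta$ so small that

$$\theta a_0\le\tfrac12,\qquad 2\omega\theta<\alpha\alpha_0,\qquad 4|Q_1|\theta^2a_0^{2-2\mu}\le\varepsilon_0. \tag{14}$$

The averages $\bar a_k=\sum_{i\ge0}2^{-i-1}a_{k+i}$ satisfy

$$a_k/2\le\bar a_k\le a_k,\qquad 0<\bar a_{k+1}-\bar a_{k+2}\le2(\bar a_k-\bar a_{k+1}).$$

Set $p_k=\theta(\bar a_k+\bar a_{k+1})$, so that $\theta a_k/2\le p_k\le2\theta a_k$. Let $\psi_0$ be the odd continuous function with $\psi_0(\theta\bar a_k)=p_k$ for all $k$ and $\psi_0=0$ on $[1,\infty)$, affine between consecutive nodes. Its slopes lie in $[1,3]$ on $[0,\theta\bar a_0]$ and in $[-2,0]$ on $[\theta\bar a_0,1]$, and $|\psi_0|\le1$. The numbers $w_k=(-1)^k\theta\bar a_k$ satisfy

$$w_{k+1}=w_k-\psi_0(w_k),\qquad|w_{k+1}-w_k|=p_k.$$

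We call $\varphi$ *admissible* if $\varphi(0)=0$, $\varphi\ge-4$, and $\psi=\varphi'$ is $9$-Lipschitz with $|\psi|\le3$ and $\psi=\psi_0$ on $(-\infty,1]$. Every parareal run for an admissible $\varphi$ satisfies Assumptions 1 and 2 with $X_0=Y\times U$, and the constants do not depend on $\varphi$.

We say that $v\in\mathbb R$ is a *descent value* if $\varphi(v)-\varphi(v-\psi(v))\ge\frac12\psi(v)^2$. For every $v$ the Lipschitz bound gives

$$\varphi(v)-\varphi(v-\psi(v))\ge\tfrac12\psi(v)^2-4\psi(v)^2. \tag{15}$$

**Lemma 9.** *Let $\varphi$ be admissible and let $v_k\in L^2(Q_2)$ satisfy $v_{k+1}=v_k-\psi(v_k)$. Let $D_k\subset Q_2$ be the set where $v_k$ is not a descent value, and assume that*

$$\int_{D_k}\psi(v_k)^2\le\varepsilon_0a_k^{2\mu}\qquad\forall\,k. \tag{16}$$

*Then $u_k=w_k1_{Q_1}+v_k1_{Q_2}$ are the controls of a parareal run with $c_0=\omega p_0$.*

*Proof.* We check the conditions of Lemma 8. Clearly $u_{k+1}=u_k-\psi(u_k)$ and $|Q_1|^{1/2}p_k\le g_k\le\delta_{min}$.

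Choose $y_0$ such that only the last component of $C(x_0)$ is nonzero, with norm $\omega p_0$. Let $y_{k+1}$ result from $y_k$ by one parareal iteration with control $u_{k+1}$. If only the last component of $C(x_k)$ is nonzero, then $r=C(y_k,u_{k+1})$ vanishes in the components $0,\dots,N-2$, and

$$r^{N-1}=-(w_{k+1}-w_k)F_{N-2}1_{Q_1}.$$

By (13), only the last component of $C(x_{k+1})$ is nonzero, and

$$c_{k+1}=\omega p_k,\qquad\|y_{k+1}-y_k\|\le2\|r\|\le2(c_k+\|C_u\|g_k).$$

Thus $c_k$ is nonincreasing and $\omega\theta a_k/2\le c_k\le2\omega\theta a_k/\alpha_0$. Consequently

$$c_k<\alpha a_k,\qquad c_k/g_k\le4|I_1|^{1/2}/\alpha_0<\beta,\qquad(1-\eta_1)(\nu c_k^2)^\mu\ge8\varepsilon_0a_k^{2\mu}.$$

Finally, (14), (15) and (16) give

$$\Delta L_k\ge\tfrac12g_k^2-4|Q_1|p_k^2-4\int_{D_k}\psi(v_k)^2\ge\tfrac12g_k^2-8\varepsilon_0a_k^{2\mu}.$$

This implies (11). □

**Remark 3.** Take $\psi=\psi_0$ and $v_k=0$. The run then only sees $\psi$ on $[-\theta\bar a_0,\theta\bar a_0]$. Continuing $\psi$ with slope $1$ outside this interval leaves the run unchanged and makes $\hat J$ strongly convex. Assumption 1 then holds with a bounded $U_0$. So even for a strongly convex problem the error in the control can be of exact order $a_k$.

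### 4.4 A nonstationary accumulation point

**Theorem 10.** *Let $\sum_ja_j^{2\mu}=\infty$. Then there are an admissible $\varphi$ and a parareal run for (12) with the following properties.*

- *Assumptions 1 and 2 hold, and $(u_k)$ is bounded in $L^\infty(Q)$.*
- *A subsequence of $(x_k)$ converges in norm to a feasible point that is not a KKT-point.*
- *Inequality (10) holds with $\rho=0$ and $q=1/\mu$.*

The integrand will have a local minimum at $3$ and a higher critical value at $2$. All controls taking only these two values on $Q_2$, and vanishing elsewhere, are stationary. Their costs fill an interval, an instance of the known failure of Sard's theorem in infinite dimensions [9]. The run moves $Q_2$ from $3$ towards $2$ in small portions and then returns all portions together.

*Proof.* **The integrand.** Let $\psi=\psi_0$ on $(-\infty,2]$ and

$$\psi(2+z)=\max\{-z,\,9(z-1)\},\qquad 0\le z\le\tfrac98.$$

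Continue $\psi$ affinely to $\psi(4)=0$, and set $\psi=0$ beyond $4$. The primitive $\varphi$ with $\varphi(0)=0$ is admissible.

The contractions $f_0(z)=(9-z)/8$ and $f_1(z)=z/2$ map $[0,\frac98]$ onto $[\frac{63}{64},\frac98]$ and $[0,\frac9{16}]$, respectively. Both are right inverses of $z\mapsto z-\psi(2+z)$. For $0\le z\le\frac9{16}$ we have $2z-\frac9{10}\le\frac25z$, and hence

$$\varphi(2+z)-\varphi(2+2z)=\tfrac32z^2-5\max\{2z-\tfrac9{10},0\}^2\ge\tfrac12z^2.$$

So $2+z$ is a descent value for these $z$.

**The orbit.** Let $b_k=\varepsilon a_k^{2\mu}$ with $\varepsilon=\min\{\varepsilon_0/2,\,|Q_2|a_0^{-2\mu}\}$. Put $n_0=0$, and let $n_{i+1}\ge n_i+2$ be the smallest integer with

$$S_i:=\sum_{l=n_i}^{n_{i+1}-2}b_l\ge|Q_2|.$$

It exists because the series diverges, and $S_i\le2|Q_2|$. For each $i$, partition $Q_2$ into sets $E_l$, $n_i\le l\le n_{i+1}-2$, with

$$|E_l|=b_l|Q_2|/S_i\in[b_l/2,b_l].$$

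For $\xi\in E_l$ define $\pi_k(\xi)=0$ if $n_i\le k\le l$, and $\pi_k(\xi)=1$ if $l<k<n_{i+1}$. This defines $\pi_k$ on $Q_2$ for every $k$. The uniform limits

$$z_k(\xi)=\lim_{n\to\infty}f_{\pi_k(\xi)}\circ\dots\circ f_{\pi_n(\xi)}(0)$$

are measurable, take values in $[0,\frac98]$, and satisfy $z_k=f_{\pi_k}(z_{k+1})$. Therefore $v_k=2+z_k$ satisfies $v_{k+1}=v_k-\psi(v_k)$.

**Acceptance of the steps.** Let $n_i\le k<n_{i+1}$. Then

$$D_k\subset\{\pi_k=0\}=\bigcup_{l=k}^{n_{i+1}-2}E_l.$$

Since $f_0(1)=1$, we have $|z_k-1|\le8^{-(l+1-k)}$ on each $E_l$ in this union. As $b_l$ is nonincreasing,

$$\int_{\{\pi_k=0\}}\psi(v_k)^2=81\int_{\{\pi_k=0\}}(z_k-1)^2\le81\sum_{l\ge k}64^{-(l+1-k)}b_l\le2b_k. \tag{17}$$

This proves (16), and Lemma 9 provides the run.

**The accumulation point.** We have $\pi_{n_i}\equiv0$, so (17) shows that $z_{n_i}\to1$ in $L^2(Q_2)$. For $i\ge1$ we have $\pi_{n_i-1}\equiv1$, so $z_{n_i-1}=z_{n_i}/2$. Hence

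$$u_{n_i-1}\to\bar u=\tfrac52\,1_{Q_2},\qquad\nabla\hat J(\bar u)=-\tfrac12\,1_{Q_2}\ne0.$$

The corresponding states converge to $y(\bar u)$ because $c_k\to0$.

**The solver accuracy.** If $n_i\le k\le n_{i+1}-2$, then $z_{k+1}\le\frac9{16}$ on $E_k$. There $|\psi(v_k)|=\frac98|z_{k+1}-1|\ge\frac{63}{128}$. If $k=n_{i+1}-1$, then $|\psi(v_k)|=z_{k+1}/2\ge\frac{63}{128}$ on all of $Q_2$. In both cases $\|s_{k,u}\|^2\ge\varepsilon a_k^{2\mu}/9$. Since $c_{k+1}\le2\omega\theta a_k$, this gives (10) with $\rho=0$ and $q=1/\mu$. □

Thus condition (i) of Theorem 6 is the exact condition on the tolerances, and the bound $q>1/\mu$ in condition (iii) cannot be weakened to $q\ge1/\mu$.

### 4.5 The worst-case rate

**Theorem 11.** *For every tolerance sequence there is $\kappa'>0$ with the following property. For each $K\ge1$ there are an admissible $\varphi$ and a parareal run for (12) with*

$$\|L_x(x_k,\lambda_k)\|^2=\|\hat J'(u_k)\|^2\ge\kappa'\,\frac{A_K}{K},\qquad 0\le k<K.$$

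*All quantities on which $\kappa$ in Theorem 5 depends can be chosen independently of $K$.*

*Proof.* Let $\varepsilon=\min\{\varepsilon_0/|Q_2|,\,a_0^{-2\mu}\}$, and define $1\ge\tau_0\ge\dots\ge\tau_K=0$ by

$$\tau_k^2=\varepsilon\max\{a_k^{2\mu},\,A_K/(2K)\},\qquad k<K.$$

Let $n$ be the number of indices $k<K$ with $a_k^{2\mu}\ge A_K/(2K)$. The other indices contribute at most $A_K/2$ to $A_K$. Therefore

$$\sum_{k<n}\tau_k^2\ge\frac{\varepsilon A_K}2\ge\sum_{n\le k<K}\tau_k^2. \tag{18}$$

Put $\zeta_k=1$ for $k<n$ and $\zeta_k=-1$ otherwise. Let $v_0=2$, $v_{k+1}=v_k+\tau_k$ for $k<K$, and $v_k=v_K$ for $k>K$. Set $\psi=\psi_0$ on $(-\infty,1]$ and $\psi=0$ on $[v_K,\infty)$. In between, interpolate the values

$$\psi(v_k)=-\tau_k,\qquad\psi(v_k+\tau_k/2)=2\zeta_k\tau_k+\tfrac12(\tau_k+\tau_{k+1}),\qquad k<K,$$

piecewise linearly. Then $|\psi|\le3$, all slopes have modulus at most $8$, and the primitive with $\varphi(0)=0$ satisfies

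$$\varphi(v_{k+1})-\varphi(v_k)=\zeta_k\tau_k^2,\qquad k<K.$$

By (18), $\varphi(v_k)\ge\varphi(2)\ge-\frac12$ for all $k$. Hence $\varphi\ge-4$, and $\varphi$ is admissible.

Regard the $v_k$ as constant functions on $Q_2$. They satisfy $v_{k+1}=v_k-\psi(v_k)$. For $k\ge n$, $v_k$ is a descent value. For $k<n$ we have $|Q_2|\tau_k^2\le\varepsilon_0a_k^{2\mu}$. Lemma 9 therefore gives a parareal run, and for $k<K$

$$g_k^2\ge|Q_2|\tau_k^2\ge|Q_2|\,\varepsilon A_K/(2K).$$

Finally, $c_0=\omega p_0$, $M_e=\|C_y^{-1}\|$ and $J(x_0)-\inf J\le5|Q|$ for every $K$. □

Inserting the growth of $A_K$ into Theorems 5 and 11 gives the following iteration counts.

**Corollary 12.** *Let $a_j=a_0(j+1)^{-p}$ with $p>0$. Consider all runs satisfying Assumptions 1 and 2 with fixed bounds on the quantities in Theorem 5, chosen so as to admit the runs of Theorem 11. As $\varepsilon\to0$, the worst-case number of successful iterations needed to reach $\chi_{k_i}\le\varepsilon$ has the exact order*

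$$\varepsilon^{-2}\ \text{ if } p>\tfrac1{2\mu},\qquad\varepsilon^{-2}\log(1/\varepsilon)\ \text{ if } p=\tfrac1{2\mu},\qquad\varepsilon^{-1/(\mu p)}\ \text{ if } p<\tfrac1{2\mu}.$$

## 5 Problems with finitely many controls

We now show that the smoothness required in Corollary 7(b) is optimal in the Hölder scale. In contrast to section 4, the state and adjoint errors are chosen by us, within the bounds (2), (4) and (5).

**Theorem 13.** *Let $\sum_ja_j^{2\mu}=\infty$, $m\ge3$ and $0<\vartheta<1$. There are a problem (1) with $Y=U=Z=\mathbb R^m$, linear $C$ and $J,\hat J\in C^{m-1,\vartheta}$, and a bounded run with $\hat B_k=\mathrm{Id}$ that satisfies Assumptions 1 and 2 and has an accumulation point that is not a KKT-point.*

### 5.1 A function with a critical arc

The function is of a known type, see [11, 16]. Put $r=m-1+\vartheta\in(2,m)$. We use two published results.

First, by Assouad [1, section 4], for $1<r<m$ there are a curve $\Gamma:[0,1]\to\mathbb R^m$ and $\Lambda\ge1$ with

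$$\Lambda^{-1}|t-t'|^{1/r}\le|\Gamma(t)-\Gamma(t')|\le\Lambda|t-t'|^{1/r}\qquad\forall\,t,t'\in[0,1]. \tag{19}$$

After scaling $\Gamma$ and enlarging $\Lambda$, its diameter is at most $\min\{\delta_{min},1/4\}$.

Second, we use a special case of Whitney's extension theorem [13, Chapter VI, Theorem 4]. Let $f$ be a bounded function on a closed subset of $\mathbb R^m$ with $|f(u)-f(u')|\le\text{const}\cdot|u-u'|^r$. Then $f$ has a bounded extension of class $C^{m-1,\vartheta}$ whose derivatives of orders $1,\dots,m-1$ are bounded and vanish on that set.

By (19) this applies to $f(\Gamma(t))=t$. Let $W$ be the extension. Taylor's formula gives a constant $M_W$ with

$$|\nabla W(u)|\le M_W\operatorname{dist}(u,\Gamma([0,1]))^{r-1}. \tag{20}$$

Since $W(\Gamma(0))=0$ and $W(\Gamma(1))=1$, the segment between these two points contains a point $u^*$ with $\frac18<W(u^*)<\frac38$ and $\nabla W(u^*)\ne0$.

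### 5.2 Construction of the run

*Proof (of Theorem 13).* We take $J(y,u)=W(u)$ and $C(y,u)=y-\varrho u$, with $\varrho>0$ fixed below. Let $\tau_k=(\nu\theta^2a_k^2)^{\mu/2}$ with a new small constant $\theta>0$. We require in particular that $\tau_0^{1/(r-1)}\le\Lambda^{-1}2^{-1/r}$.

**The controls.** Start at $u_0=\Gamma(1)$, and continue from $u_k=\Gamma(t)$ as follows.

- If $t\ge\frac12$, take two *long steps*, $u_{k+1}=u^*$ and $u_{k+2}=\Gamma(0)$.
- If $t<\frac12$, put $\tau=\tau_{2k}$ and $n=\min\{k,\lfloor\tau^{-(r-2)/(r-1)}\rfloor\}\ge1$. Then $n\tau\le\tau^{1/(r-1)}$. By (19) and continuity there is $t'\in(t,1]$ with $|\Gamma(t')-\Gamma(t)|=n\tau$. Move along the segment to $u_{k+n}=\Gamma(t')$ in $n$ steps of length $\tau$. We call these steps a *leg*.

We claim that $u^*$ is visited infinitely often. Consider a leg. Its indices satisfy $k\le i<2k$, and so $\tau_{2i}\le\tau$. If $n=\lfloor\tau^{-(r-2)/(r-1)}\rfloor$, then (19) gives

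$$\Lambda^r(t'-t)\ge(n\tau)^r=n\tau^2\cdot n^{r-1}\tau^{r-2}\ge2^{1-r}n\tau^2.$$

Otherwise $k<1/\tau$, and $\tau\le2/i$ for all indices $i$ of the leg. In both cases

$$\sum_{i=k}^{k+n-1}\tau_{2i}^2\le2^{r-1}\Lambda^r(t'-t)+\sum_{i=k}^{k+n-1}\frac4{i^2}.$$

An infinite succession of legs would thus give $\sum_i\tau_{2i}^2<\infty$. By monotonicity this contradicts $\sum_ja_j^{2\mu}=\infty$, and the claim follows.

**States and multipliers.** Write $s_{i,u}=u_{i+1}-u_i$. All steps have length at most $\min\{\delta_{min},\frac14\}$. A long step decreases $W$ by at least $\frac18$, so its length is at least $(8\|\nabla W\|_\infty)^{-1}$. In a leg, (20) gives $|\nabla W(u_i)|\le M_W(n\tau)^{r-1}\le M_W\tau$. Hence

$$|\nabla W(u_i)|\le M'|s_{i,u}|\quad\forall\,i,\qquad M'=\max\{M_W,\,8\|\nabla W\|_\infty^2\}.$$

Set $\varrho=(1+M')/\kappa_\lambda$ and $\lambda_i=(\nabla W(u_i)+s_{i,u})/\varrho$. Then $\nabla_uL=-s_{i,u}$, and $|L_y|=|\lambda_i|\le\kappa_\lambda g_i$.

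Put $c_i=\theta a_{2k}$ if $i$ belongs to a leg starting at $k$, and $c_i=\theta a_{2i}$ for a long step. This sequence is nonincreasing and $c_i\le\theta a_i$. With a fixed unit vector $e$, let $y_i=\varrho u_i+c_ie$. Then $|C(x_i)|=c_i$ and $|y_{i+1}-y_i|\le\varrho g_i+c_i$.

**The remaining conditions of Lemma 8.** For $\theta<\alpha$ we have $c_i<\alpha a_i$.

In a leg, $g_i^2=(\nu c_i^2)^\mu$. This gives the first inequality in (11). It also gives $c_i/g_i=\nu^{-\mu/2}c_i^{1-\mu}<\beta$ for small $\theta$.

For a long step, $g_i$ is bounded below independently of $\theta$. So for small $\theta$ we again have $c_i<\beta g_i$, and also

$$\Delta L_i\ge\tfrac18-|\lambda_i|c_i\ge\tfrac18-\tfrac14\kappa_\lambda\theta a_0\ge\tfrac1{32}\ge\tfrac12g_i^2.$$

Lemma 8 now shows that we have constructed a run. It is bounded and satisfies Assumption 1 with $X_0=\mathbb R^{2m}$. The point $(\varrho u^*,u^*)$ is an accumulation point, and $\nabla\hat J(u^*)=\nabla W(u^*)\ne0$. □

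## 6 Conclusions

Under Assumptions 1 and 2, the worst-case behavior of the generalized SQP-method is governed by the series $\sum_ja_j^{2\mu}$. Its convergence decides whether all runs are fully stationary, and its partial sums give the exact worst-case rate in successful iterations. Both lower bounds are attained with exact gradients and the standard parareal iteration. If slowly decaying tolerances are desired, full stationarity can be secured by adding (10), with $q>1/\mu$, to the stopping test of the state solver. For bounded controls it also holds for the three problem classes of Corollary 7.

The examples use specially chosen integrands and starting points, and we make no claim about typical runs or about the different algorithm in [14]. Theorem 13 uses the inexactness permitted by (2). We have not determined the smoothness threshold in finite dimensions when the adjoint equation is solved exactly.
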